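\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{{\bf SI-ADMM} Revisited: A Short Proof of Convergence, Rate and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic inexact ADMM ({\bf SI-ADMM}) of Xie and Shanbhag minimizes a sum of two
expectation-valued strongly convex functions under a linear coupling constraint. We give a short,
self-contained proof of its main guarantees: (i) the iterates converge almost surely when the
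reciprocals of the inner sample sizes are summable; (ii) geometrically growing sample sizes give a
geometrically decaying mean-squared error; (iii) for a suitable growth ratio, $\mathcal{O}(1/\epsilon)$
samples give mean-squared error $\epsilon$. The proof factors an ADMM iteration into three Lipschitz
maps and follows a single scalar, the root-mean-square error. It needs neither a burn-in phase nor a
supermartingale theorem, and it proves the linear convergence of exact ADMM instead of quoting it.
\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM) is a standard tool for convex programs whose
objective splits into two blocks (cf.~\cite{boyd}). When both blocks are expectations, the problem reads
\begin{equation}\tag{SOpt}\label{SOpt}
\min_{x\in\bR^n,\,y\in\bR^m}\ f(x)+g(y)\quad\mbox{subject to}\quad Ax+By=b,
\end{equation}
where $f(x)\triangleq\bE[\tilde f(x,\xi)]$, $g(y)\triangleq\bE[\tilde g(y,\xi)]$ and $b\in\bR^p$.
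In general the ADMM subproblems can then not be solved exactly. The SI-ADMM scheme of Xie and
Shanbhag~\cite{XS} replaces each of them by finitely many stochastic approximation (SA) steps. The main
results of~\cite{XS} are almost sure (a.s.) convergence (Theorem~4 there) and a geometric rate with
sample complexity $\mathcal{O}(1/\epsilon)$ (Theorem~5 there).

{\bf Motivation.} The idea of~\cite{XS}, which we keep, is that SI-ADMM is a perturbed contraction.
Its execution there is long. The contraction is imported from Deng and Yin~\cite{DY}. Each inner loop is
split into a burn-in phase and an inductive phase. An appendix then bounds five coupled conditional
errors, and the resulting recursion is resolved by a supermartingale lemma and by estimates on products
of varying coefficients. We show that most of this is unnecessary.

{\bf Related analyses.} We know of no other proof of these two theorems. Bai, Hager and
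Zhang~\cite{BHZ} obtain a linear rate for a different scheme, which is accelerated and has an exact
$y$-update. Randomly perturbed contractions are studied in general by Combettes and Pesquet~\cite{CP},
and for best-response schemes with inner SA loops by Lei et al.~\cite{LSPS}. The a.s.\ statements
\cite[Th.~2.3]{CP} and \cite[Prop.~2]{LSPS} require deterministic, summable bounds on the conditional
root-mean-square errors. They do not apply here, since the errors of SI-ADMM grow with the iterate and
are only square summable.

{\bf Contributions.} We prove both theorems under the hypotheses of~\cite{XS}, with three
simplifications.\\
{\bf (i) Composition replaces error bookkeeping:} If the blocks are overwritten in place, an exact
iteration is a composition of three Lipschitz self-maps of the state space. The coupling between the
two inner loops then costs one triangle inequality (Lemma~\ref{lm:err}).\\
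{\bf (ii) One scalar recursion:} The root-mean-square error obeys a linear recursion with a constant
coefficient. Summing its square gives a.s.\ convergence, and rescaling it gives the rate and the
complexity.\\
{\bf (iii) Short proofs of both inputs:} The exact contraction follows from the positive definiteness
of one quadratic form (Lemma~\ref{lm:contr}). The SA bound follows from one weighted recursion and holds
from the first step (Lemma~\ref{lm:sa}), so the minimal sample sizes imposed in~\cite{XS} can be dropped.

Several ingredients are borrowed. The energy identity and the auxiliary multiplier in
Lemma~\ref{lm:contr} are standard in ADMM theory~\cite{HY,DY}. Lemma~\ref{lm:sa} is an estimate of
Chung's type~\cite{Chung}, proved by unrolling as in Bach and Moulines~\cite{BM}. Lemma~\ref{lm:err}
adapts the consistency-and-stability argument for one-step integrators~\cite{HNW}. A recursion for the
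unsquared error appears in~\cite{LSPS}, and summability of the mean-squared errors appears in
\cite[Lemma~2.1]{CP}. No result from these works is used without proof.

Section~\ref{sec:scheme} describes the scheme and proves the three lemmas, Section~\ref{sec:conv}
deduces the theorems, and Section~\ref{sec:concl} concludes. The Appendix, which the proofs do not use,
discusses the steplength condition.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm, $\|z\|_H^2\triangleq z^THz$ for symmetric $H$, and
$(x;y)$ is a stacked vector. A differentiable $\phi$ is $c$-strongly convex if
$\ip{\nabla\phi(z)-\nabla\phi(z')}{z-z'}\ge c\|z-z'\|^2$. We write $s\lesssim t$ if $s\le Ct$ for a
constant $C$ that depends only on the problem data and the fixed parameters of the scheme, and not on
iterates, indices or sample sizes.

\section{The stochastic ADMM scheme}\label{sec:scheme}
We treat the exact iteration in Section~\ref{sec:det} and a single inner loop in Section~\ref{sec:sa}.
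Section~\ref{sec:si} recalls SI-ADMM, and Section~\ref{sec:err} bounds its deviation from the exact
iteration.

\subsection{The deterministic generalized ADMM scheme}\label{sec:det}
Fix $\rho,\gamma>0$ and symmetric matrices $P,Q$. Let $M\triangleq[A\ \ B]$,
$\hat P\triangleq P+\rho A^TA$,
$G\triangleq\operatorname{diag}(\hat P,Q,\frac{1}{\rho\gamma}I_p)$, and
\[
\mathcal L_\rho(x,y,\lambda)\triangleq f(x)+g(y)-\ip{\lambda}{Ax+By-b}+\tfrac{\rho}{2}\|Ax+By-b\|^2 .
\]
\begin{assumption}\label{as:prob}
$f$ and $g$ are strongly convex and have Lipschitz gradients, and $M$ has full row rank.
\end{assumption}
\begin{assumption}\label{as:par}
$\hat P\succ0$ and $Q\succ0$. Moreover, either $(2-\gamma)P\succ(\gamma-1)\rho A^TA$, or $P=0$ and
$\gamma=1$.
\end{assumption}
Thus $\|\cdot\|_G$ is a norm. The first alternative in Assumption~\ref{as:par} says that
$(2-\gamma)\hat P\succ\rho A^TA$, so under either alternative
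\begin{equation}\label{eq:par}
\gamma<2\qquad\mbox{and}\qquad(2-\gamma)\hat P\succeq\rho A^TA .
\end{equation}

By Assumption~\ref{as:prob}, \eqref{SOpt} has a unique minimizer $(x^*;y^*)$, and there is a unique
$\lambda^*$ with $(\nabla f(x^*);\nabla g(y^*))=M^T\lambda^*$. We move the origin to the KKT point
$u^*\triangleq(x^*;y^*;\lambda^*)$. In the new coordinates $\mathcal L_\rho$ keeps its form, with $b=0$
and with objectives $f(x+x^*)-\ip{\lambda^*}{Ax}$ and $g(y+y^*)-\ip{\lambda^*}{By}$. From now on we may
therefore assume that
\begin{equation}\label{eq:center}
u^*=0,\qquad b=0,\qquad\nabla f(0)=0,\qquad\nabla g(0)=0 .
\end{equation}

One iteration of the generalized ADMM of~\cite{DY} is the map $\Gamma\triangleq\Lambda\circ X\circ Y$,
where each factor overwrites one block of its argument $u=(x;y;\lambda)$:
\begin{align*}
Y(u)&\triangleq\Big(x;\ \argmin_{y'}\big\{\mathcal L_\rho(x,y',\lambda)+\tfrac12\|y'-y\|_Q^2\big\};\ \lambda\Big),\\
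X(u)&\triangleq\Big(\argmin_{x'}\big\{\mathcal L_\rho(x',y,\lambda)+\tfrac12\|x'-x\|_P^2\big\};\ y;\ \lambda\Big),\\
\Lambda(u)&\triangleq\big(x;\ y;\ \lambda-\gamma\rho(Ax+By-b)\big).
\end{align*}
The gradients of the two subproblem objectives are $\nabla\phi_y(y')-\ell_y(u)$ and
$\nabla\phi_x(x')-\ell_x(u)$, where $\ell_y,\ell_x$ are linear maps and
\[
\phi_y\triangleq g+\tfrac12\|\cdot\|^2_{Q+\rho B^TB},\qquad\phi_x\triangleq f+\tfrac12\|\cdot\|^2_{\hat P}.
\]
Let $c_y,c_x>0$ be strong convexity constants of $\phi_y,\phi_x$, and hence of the subproblems. The
minimizers are $(\nabla\phi_y)^{-1}(\ell_y(u))$ and $(\nabla\phi_x)^{-1}(\ell_x(u))$, and the inverse
gradient of a $c$-strongly convex function is $1/c$-Lipschitz. Together with \eqref{eq:center}, this
shows that
\begin{equation}\label{eq:lip}
X,\ Y\mbox{ and }\Lambda\mbox{ are Lipschitz and fix }0 .
\end{equation}

The next lemma is the case of the Deng--Yin theorem that we need.
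\begin{lemma}\label{lm:contr}
Suppose Assumptions~\ref{as:prob} and~\ref{as:par} hold. Then there is a $\delta>0$ such that
\begin{equation}\label{eq:contr}
\|\Gamma(u)-u^*\|_G^2\le\frac{1}{1+\delta}\|u-u^*\|_G^2\qquad\mbox{for all }u .
\end{equation}
\end{lemma}
\begin{proof}
Write $u=(z;\lambda)$ and $\Gamma(u)=(z^+;\lambda^+)$, with $z=(x;y)$ and $z^+=(x^+;y^+)$. Let
$\Delta=(\Delta_x;\Delta_y)\triangleq z-z^+$ and $r\triangleq Mz^+$, so that
$\lambda^+=\lambda-\gamma\rho r$. The optimality conditions of the subproblems are
\[
\nabla f(x^+)=A^T(\lambda-\rho r)+P\Delta_x,\qquad
\nabla g(y^+)=B^T(\lambda-\rho r-\rho A\Delta_x)+Q\Delta_y .
\]
With $h(z)\triangleq f(x)+g(y)$, $H\triangleq\operatorname{diag}(\hat P,Q)$ and
$\hat\lambda\triangleq\lambda-\rho r-\rho A\Delta_x$, they become
\begin{equation}\label{eq:opt}
\nabla h(z^+)=M^T\hat\lambda+H\Delta .
\end{equation}
Expanding the squares and substituting for $H\Delta$ from \eqref{eq:opt} gives
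\begin{align*}
D\triangleq\|u\|_G^2-\|\Gamma(u)\|_G^2
&=2\ip{H\Delta}{z^+}+\|\Delta\|_H^2+2\ip{\lambda}{r}-\gamma\rho\|r\|^2\\
&=2\ip{\nabla h(z^+)}{z^+}
+\underbrace{\|\Delta\|_H^2+2\rho\ip{A\Delta_x}{r}+(2-\gamma)\rho\|r\|^2}_{\triangleq\,\Psi}.
\end{align*}
Since $\nabla h(0)=0$, we have $D\ge2\mu\|z^+\|^2+\Psi$, where $\mu>0$ is a strong convexity constant
of $h$.

Regard $2\mu\|z^+\|^2+\Psi$ as a quadratic form in free variables $(z^+,\Delta)$, with $r=Mz^+$. By
\eqref{eq:par},
\[
\Psi\ge\tfrac{\rho}{2-\gamma}\,\|A\Delta_x+(2-\gamma)r\|^2\ge0,
\]
so the form is positive when $z^+\ne0$. When $z^+=0$ it equals $\|\Delta\|_H^2$. It is therefore positive
definite, and $\|z^+\|^2+\|\Delta\|^2\lesssim D$.

Finally, $M^T$ is injective and $\|\nabla h(z^+)\|\lesssim\|z^+\|$, so \eqref{eq:opt} yields
$\|\hat\lambda\|\lesssim\|z^+\|+\|\Delta\|$. The same bound then holds for
$\lambda^+=\hat\lambda+\rho A\Delta_x+(1-\gamma)\rho r$. Hence $\delta\|\Gamma(u)\|_G^2\le D$ for some
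$\delta>0$ independent of $u$, which is \eqref{eq:contr}.
\end{proof}
\begin{remark}
Below, $\delta$ is \emph{any} positive number for which \eqref{eq:contr} holds. It need not be the one
produced by this proof. In particular, the values of $\delta$ used in~\cite{DY,XS} are allowed.
\end{remark}

\subsection{Stochastic approximation with state-dependent noise}\label{sec:sa}
Let $\phi$ be $c$-strongly convex with an $L$-Lipschitz gradient. Let $\{\mathcal F_j\}_{j\ge1}$ be a
filtration, and let the starting point $z_1$ and the target $\bar z$ be $\mathcal F_1$-measurable and
square integrable. Consider
\begin{equation}\tag{SA}\label{SA}
z_{j+1}:=z_j-\frac{\gamma_0}{j}\big(\nabla\phi(z_j)-\nabla\phi(\bar z)+w_j\big),\qquad j\ge1,
\end{equation}
where $w_j$ is $\mathcal F_{j+1}$-measurable, $\bE[w_j\mid\mathcal F_j]=0$ and
$\bE[\|w_j\|^2\mid\mathcal F_j]\le v(1+\|z_j\|^2)$.
\begin{lemma}\label{lm:sa}
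Suppose $a\triangleq2c\gamma_0>1$, and let $S\triangleq1+\bE\|z_1\|^2+\bE\|\bar z\|^2$. Then
$\bE\|z_T-\bar z\|^2\lesssim S/T$ for every integer $T\ge1$, with a constant that depends only on
$c,L,v,\gamma_0$.
\end{lemma}
\begin{proof}
Let $e_j\triangleq\bE\|z_j-\bar z\|^2$ and $\kappa\triangleq\gamma_0^2(L^2+2v)$. Then $e_1\le2S$ and
$\bE\|w_j\|^2\le2v(e_j+S)$. Expand $\|z_{j+1}-\bar z\|^2$ using \eqref{SA}. The terms linear in $w_j$
have mean zero, so strong convexity and the Lipschitz bound give
\[
e_{j+1}\le\Big(1-\frac aj+\frac{\gamma_0^2L^2}{j^2}\Big)e_j+\frac{\gamma_0^2}{j^2}\,\bE\|w_j\|^2
\le\exp\Big(-\frac aj+\frac{\kappa}{j^2}\Big)e_j+\frac{\kappa S}{j^2}.
\]
Multiplying by $(j+1)^a\le j^a\exp(a/j)$, we obtain
\[
(j+1)^ae_{j+1}\le\exp(\kappa/j^2)\,j^ae_j+\exp(a)\,\kappa S\,j^{a-2}.
\]
The factors $\exp(\kappa/j^2)$ exceed $1$ and their product is at most $\exp(2\kappa)$. Hence
\begin{equation}\label{eq:unroll}
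T^ae_T\lesssim S\Big(1+\sum_{j<T}j^{a-2}\Big).
\end{equation}
Since $a>1$, the right-hand side is $\lesssim S\,T^{a-1}$.
\end{proof}

\subsection{SI-ADMM: The stochastic inexact scheme}\label{sec:si}
The scheme of~\cite{XS} takes steplength constants $\gamma_y,\gamma_x$, deterministic positive integers
$T^y_{k+1},T^x_{k+1}$ for $k\ge0$, and a starting point $u_0$. It passes from $u_k=(x_k;y_k;\lambda_k)$
to $u_{k+1}$ as follows.
\begin{enumerate}
\item[(1)] Set $y_{k+1}:=y_{k,T^y_{k+1}}$, where $y_{k,1}:=y_k$ and
\[
y_{k,j+1}:=y_{k,j}-\tfrac{\gamma_y}{j}\big[\nabla_y\tilde g(y_{k,j},\xi^y_{k,j})
-B^T\big(\lambda_k-\rho(Ax_k+By_{k,j}-b)\big)+Q(y_{k,j}-y_k)\big].
\]
\item[(2)] Set $x_{k+1}:=x_{k,T^x_{k+1}}$, where $x_{k,1}:=x_k$ and
\[
x_{k,j+1}:=x_{k,j}-\tfrac{\gamma_x}{j}\big[\nabla_x\tilde f(x_{k,j},\xi^x_{k,j})
-A^T\big(\lambda_k-\rho(Ax_{k,j}+By_{k+1}-b)\big)+P(x_{k,j}-x_k)\big].
\]
\item[(3)] Set $\lambda_{k+1}:=\lambda_k-\gamma\rho(Ax_{k+1}+By_{k+1}-b)$.
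\end{enumerate}
This iteration uses $T^x_{k+1}+T^y_{k+1}-2$ sampled gradients.
\begin{assumption}\label{as:noise}
(i) The samples $\xi^y_{k,j},\xi^x_{k,j}$ are i.i.d.\ copies of $\xi$, independent of $u_0$, and
$\bE\|u_0\|^2<\infty$.\\
(ii) There is a constant $v$ such that, for all $x$ and $y$, the errors
$\nabla_x\tilde f(x,\xi)-\nabla f(x)$ and $\nabla_y\tilde g(y,\xi)-\nabla g(y)$ have mean zero and second
moments at most $v(1+\|x\|^2)$ and $v(1+\|y\|^2)$, respectively.\\
(iii) $2c_x\gamma_x>1$ and $2c_y\gamma_y>1$.
\end{assumption}
The change of origin \eqref{eq:center} preserves the scheme, and it preserves Assumption~\ref{as:noise}
after enlarging $v$.
\begin{remark}
Assumptions~\ref{as:prob}--\ref{as:noise} are the hypotheses of \cite[Th.~4 and~5]{XS}, namely
Assumptions 1, 3(i), 5, 6, 7 of that paper, its condition on $(\gamma,P)$, and its standing conventions.
Condition~(iii) is stated in \cite[Th.~3]{XS}. It enters the main theorems implicitly through the
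thresholds $K_x,K_y$, whose definitions divide by $2c_x\gamma_x-1$ and $2c_y\gamma_y-1$. The Appendix shows
that it cannot be omitted.
\end{remark}

\subsection{An error bound for one iteration}\label{sec:err}
For a random state $U$, let $\rms{U}\triangleq(\bE\|U\|_G^2)^{1/2}$. This $L^2$ norm satisfies the
triangle inequality, and the maps in \eqref{eq:lip} are Lipschitz with respect to it. Let
$\tau_k\triangleq\min\{T^x_{k+1},T^y_{k+1}\}$.
\begin{lemma}\label{lm:err}
Suppose Assumptions~\ref{as:prob}--\ref{as:noise} hold. Then, for all $k\ge0$, $\rms{u_k}<\infty$ and
\[
\rms{u_{k+1}-\Gamma(u_k)}\lesssim\frac{1+\rms{u_k}}{\sqrt{\tau_k}} .
\]
\end{lemma}
\begin{proof}
Suppose $\rms{u_k}<\infty$, as is the case for $k=0$. Let $u'\triangleq(x_k;y_{k+1};\lambda_k)$ and
$u''\triangleq(x_{k+1};y_{k+1};\lambda_k)$ be the states after steps (1) and (2).

Step (1) is \eqref{SA} with $\phi=\phi_y$, $z_1=y_k$, and $\bar z$ the $y$-block of $Y(u_k)$, because
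$\nabla\phi_y(\bar z)=\ell_y(u_k)$. Likewise, step (2) is \eqref{SA} with $\phi=\phi_x$, $z_1=x_k$, and
$\bar z$ the $x$-block of $X(u')$. In both cases $\mathcal F_j$ is generated by $u_0$ and all samples
drawn before the $j$th step of the loop. By \eqref{eq:lip}, $S\lesssim1+\rms{u_k}^2$ in the first case
and $S\lesssim1+\rms{u'}^2$ in the second. Lemma~\ref{lm:sa} gives
\[
\rms{u'-Y(u_k)}\lesssim\frac{1+\rms{u_k}}{\sqrt{\tau_k}},\qquad
\rms{u''-X(u')}\lesssim\frac{1+\rms{u'}}{\sqrt{\tau_k}} .
\]
The first bound and \eqref{eq:lip} imply $\rms{u'}\lesssim1+\rms{u_k}$. Since $u_{k+1}=\Lambda(u'')$ and
the maps $\Lambda$ and $X$ are Lipschitz,
\[
\rms{u_{k+1}-\Gamma(u_k)}\lesssim\rms{u''-X(Y(u_k))}
\lesssim\rms{u''-X(u')}+\rms{u'-Y(u_k)}\lesssim\frac{1+\rms{u_k}}{\sqrt{\tau_k}} .
\]
In particular $\rms{u_{k+1}}<\infty$, and the lemma follows by induction.
\end{proof}

\section{Convergence and rate analysis}\label{sec:conv}
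Let $d_k\triangleq\rms{u_k-u^*}$ and $q\triangleq(1+\delta)^{-1/2}<1$. By \eqref{eq:contr},
Lemma~\ref{lm:err} and the triangle inequality, there is a constant $C$ such that
\[
d_{k+1}\le\Big(q+\frac{C}{\sqrt{\tau_k}}\Big)d_k+\frac{C}{\sqrt{\tau_k}} .
\]
In both theorems below $\tau_k\to\infty$. For any $s\in(q,1)$, the coefficient of $d_k$ is then at most
$s$ for all but finitely many $k$. Every $d_k$ is finite, so the exceptional indices can be absorbed into
a larger constant $C_s$:
\begin{equation}\label{eq:main}
d_{k+1}\le s\,d_k+\frac{C_s}{\sqrt{\tau_k}}\qquad\mbox{for all }k\ge0 .
\end{equation}
Here $C_s$ may depend on $s$, $d_0$ and the sample-size sequences, but not on $k$.

\begin{theorem}[{\bf a.s.\ convergence}; cf.\ {\cite[Th.~4]{XS}}]\label{th:as}
Suppose Assumptions~\ref{as:prob}--\ref{as:noise} hold, $\sum_k1/T^x_{k+1}<\infty$ and
$\sum_k1/T^y_{k+1}<\infty$. Then $\bE\big[\sum_k\|u_k-u^*\|_G^2\big]<\infty$. In particular,
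$\|u_k-u^*\|_G^2\to0$ a.s.
\end{theorem}
\begin{proof}
We have $\sum_k1/\tau_k<\infty$. Fix $s\in(q,1)$. By \eqref{eq:main} and convexity of the square,
$d_{k+1}^2\le s\,d_k^2+\frac{C_s^2}{(1-s)\tau_k}$. Summing over $k<N$ gives
\[
(1-s)\sum_{k=0}^Nd_k^2\le d_0^2+\frac{C_s^2}{1-s}\sum_{k=0}^\infty\frac1{\tau_k}\qquad\mbox{for every }N .
\]
By monotone convergence, the series $\sum_k\|u_k-u^*\|_G^2$ has finite expectation. It is therefore finite
a.s., and its terms tend to zero a.s.
\end{proof}

\begin{theorem}[{\bf Rate and sample complexity}; cf.\ {\cite[Th.~5]{XS}}]\label{th:rate}
Suppose Assumptions~\ref{as:prob}--\ref{as:noise} hold and $\delta>0$ satisfies \eqref{eq:contr}. Let
$T>0$ and $\eta\in(0,1)$, let $K_x,K_y$ be arbitrary positive integers, and set
\[
T^x_{k+1}\triangleq\max\{K_x,\lceil T/\eta^k\rceil\},\qquad
T^y_{k+1}\triangleq\max\{K_y,\lceil T/\eta^k\rceil\}.
\]
(i) For every $\theta\in[\eta,1)$ with $\theta>\frac1{1+\delta}$, there is an $R\ge1$ such that
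$\bE\|u_k-u^*\|_G^2\le R\,\theta^k$ for all $k\ge0$.\\
(ii) If $\eta>\frac1{1+\delta}$, then for every $\epsilon\in(0,1)$ there is an index $K$ such that
$\bE\|u_k-u^*\|_G^2\le\epsilon$ for all $k\ge K$, and computing $u_K$ takes $\mathcal{O}(1/\epsilon)$
sampled gradients.
\end{theorem}
\begin{proof}
(i) Choose $s\in(q,\sqrt\theta)$ and let $m_k\triangleq\theta^{-k/2}d_k$. Since $\tau_k\ge T\theta^{-k}$,
\eqref{eq:main} gives
\[
m_{k+1}\le\frac{s}{\sqrt\theta}\,m_k+\frac{C_s}{\sqrt{\theta T}} .
\]
Because $s/\sqrt\theta<1$, the sequence $\{m_k\}$ is bounded, which is the claim.

(ii) Apply (i) with $\theta=\eta$, and let $K\ge1$ be the least integer with $R\eta^K\le\epsilon$. The
error bound holds for all $k\ge K$, and $\eta^{-(K-1)}<R/\epsilon$ by minimality. The number of samples is
\[
\sum_{k=0}^{K-1}\big(T^x_{k+1}+T^y_{k+1}-2\big)\le(K_x+K_y+2T)\sum_{k=0}^{K-1}\eta^{-k}
\le\frac{(K_x+K_y+2T)\,R}{(1-\eta)\,\epsilon}.\qedhere
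\]
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
The guarantees for SI-ADMM rest on three facts: the exact iteration contracts toward $u^*$, its factors
are Lipschitz, and an inner loop of length $T$ reproduces a factor up to a root-mean-square error
$\lesssim(1+\rms{u})/\sqrt T$. These yield both main theorems of~\cite{XS}, for the same range of $\eta$
and without lower thresholds on the sample sizes. We have not tracked the numerical values of the
constants. They do not appear in the theorems, although~\cite{XS} uses them to plot error bounds in its
experiments.

\section{Appendix}
\noindent{\bf The role of Assumption~\ref{as:noise}(iii).}
Without this condition, Theorem~\ref{th:as} and Theorem~\ref{th:rate}(ii) are false. Take $n=m=p=1$,
$A=Q=\rho=\gamma=1$, $B=P=b=0$, $\tilde f=x^2/2$, $\tilde g=y^2/2+\xi y$ and $u_0=(0;1;0)$. Let $\xi$ be
symmetric with $\bP(|\xi|>t)=t^{-3}$ for $t\ge1$, so that $\bE[\xi^2]=3$. Here $u^*=0$, $G=I$ and $c_y=2$.
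For $\gamma_y=1/12$, step (1) reads
\[
y_{k,j+1}=\Big(1-\frac1{6j}\Big)y_{k,j}+\frac{y_k-\xi^y_{k,j}}{12j}.
\]
Let $T^y_{k+1}\ge2$ for all $k$. Then $y_{k+1}$ equals $-\beta_k\xi^y_{k,1}$ plus a function of $y_k$ and
the other samples, where
\[
\beta_k\triangleq\frac1{12}\prod_{2\le j<T^y_{k+1}}\Big(1-\frac1{6j}\Big)\ge\beta\,(T^y_{k+1})^{-1/6}
\]
for an absolute constant $\beta>0$. Hence $\bE[y_{k+1}^2]\ge3\beta^2(T^y_{k+1})^{-1/3}$, and accuracy
$\epsilon$ requires $\Omega(\epsilon^{-3})$ samples. If $T^y_{k+1}=(k+2)^2$, the symmetry of $\xi$ gives
$\bP(|y_{k+1}|>\beta\mid u_0,\dots,u_k)\ge\frac1{2(k+2)}$. By the conditional Borel--Cantelli lemma,
$|y_k|>\beta$ infinitely often a.s.

Geometric decay at some rate does hold for all $\gamma_x,\gamma_y>0$. If $0<a\le1$, then
\eqref{eq:unroll} gives $e_T\lesssim S\,T^{-a}(1+\log T)\lesssim S\,T^{-a/2}$. Lemma~\ref{lm:err} and
\eqref{eq:main} therefore hold with $\tau_k^\alpha$ in place of $\tau_k$ for some $\alpha\in(0,1]$, and
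Theorem~\ref{th:rate}(i) holds with $[\eta^\alpha,1)$ in place of $[\eta,1)$.

\end{document}
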